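# SIGNS THAT MAKE GAUSSIAN GAMP CONVERGE: NO DAMPING FOR KNOWN VARIANCES, LOGARITHMIC DAMPING FOR ALL VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Gaussian linear model, the variance updates of Generalized Approximate Message Passing (GAMP) see only the magnitudes of the matrix entries, and they always converge. The mean updates also see the signs, and they may diverge. We ask whether the magnitudes alone can force divergence, and show that they cannot. For any magnitudes and any given prior and noise variances, some choice of signs makes undamped Gaussian GAMP converge. If the signs must be fixed before the variances are known, the price is logarithmic. With at most $\Delta$ nonzero entries per row and column, one choice of signs gives convergence for all variances whenever the product of the two damping factors is at most $c/\ln(2\Delta)$, with $c$ an absolute constant. This order is optimal for dense $\pm1$ matrices, whereas bad signs can require order $1/\Delta$. Random signs achieve the same with high probability, with $\Delta$ replaced by the matrix size. For smooth, strictly log-concave models, these signs and this damping make every fixed point locally stable when the variances are frozen. The results rest on a necessary and sufficient convergence condition for Gaussian GAMP with vector variances.

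## 1. INTRODUCTION

Consider the recovery of $x$ from noisy observations of $z=Ax$, where $A$ is a known $M\times N$ matrix. GAMP [2] approximates the posterior means and variances using only matrix-vector products, and it accepts non-identically independently distributed (n.i.i.d.) priors and noise. It can diverge, for instance when the entries of $A$ have nonzero mean [7]. The usual remedies act on the algorithm: 1) alternating direction methods, as in ADMM-GAMP [3] and AMBGAMP [1], 2) a singular value decomposition of $A$ [4], [5], 3) damping [6].

Thomas, Zhao and Slock [1] split the Gaussian iteration into a variance subsystem and a mean subsystem. The former depends on $A$ only through the element-wise square $S=A.A$, and it converges for every $S$. This suggests a question about plain GAMP: is there an $S$ for which it diverges whatever the signs of $A$? The question arises whenever gains or a sparsity pattern are imposed but signs are free, as in the design of spreading sequences or sensing masks. We are not aware of earlier work on it.

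The closest analysis of GAMP is [6]. It gives a sharp condition for scalar variances, an i.i.d. prior and white noise. For vector variances it gives a sufficient condition, which involves a matrix normalized by the unknown fixed point.

The choice of signs has a long history for graphs. Bilu and Linial [8] posed the problem, and Marcus, Spielman and Srivastava [9] solved it for bipartite graphs. Polynomial-time algorithms for unweighted bipartite graphs are given in [10], [11]. For random signs, Seginer [13] bounds the norm of one fixed weighted matrix. Treating all priors at once requires control of a continuum of weightings with the same signs, which these results do not provide.

### 1.1. Contributions of this paper

- We give a necessary and sufficient convergence condition for damped Gaussian GAMP with vector variances and arbitrary $A$ (Theorem 1).
- For every $S$ and given Gaussian variances, we find signs for which undamped GAMP converges. The rate is bounded by a contraction constant of the variance subsystem (Theorem 2).
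- For every $S$, we show that one choice of signs and logarithmic damping suffice for all Gaussian variances. For dense $\pm1$ matrices the logarithm is necessary (Theorem 3 and Corollary 1).
- We extend the prior-independent guarantee to smooth, strictly log-concave models, as local stability with frozen variances (Corollary 1).

## 2. SYSTEM MODEL

The prior is $\prod_i e^{-f_{x_i}(x_i)}$ and the likelihood is $\prod_k e^{-f_{z_k}(z_k)}$, with $z=Ax$. In the *Gaussian case*, $x$ has zero mean and variance vector $\sigma_x^2$, and $y$ equals $z$ plus independent Gaussian noise with variance vector $\sigma_v^2$. All variances are positive and finite.

The matrix $A$ is real and has no zero row or column. We put $n=M+N$. The rows and columns are the $n$ vertices of a bipartite *support graph*, whose edges are the nonzero entries and whose maximum degree is $\Delta$. A *signing* of $S$ is a matrix $A$ with $A.A=S$. As in [1], dots denote element-wise operations and $D(\tau)$ is the diagonal matrix with diagonal $\tau$. The norm $\|\cdot\|$ is Euclidean or spectral.

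Algorithm 1 is GAMP with the damping of [6]. The undamped algorithm has $\theta_x=\theta_s=1$.

**Algorithm 1** Damped GAMP

**Require:** $y$, $A$, $\theta_x,\theta_s\in(0,1]$, $\hat x^0$, $\tau_x^0>0$, $s^{-1}=0$. For $t=0,1,\dots$:

1. $\tau_p^t=S\tau_x^t$, $\quad p^t=A\hat x^t-s^{t-1}.\tau_p^t$
2. $\hat z^t=\mathbb E(z|p^t,\tau_p^t)$, $\quad\tau_z^t=\mathrm{var}(z|p^t,\tau_p^t)$
3. $s^t=(1-\theta_s)s^{t-1}+\theta_s(\hat z^t-p^t)./\tau_p^t$, $\quad\tau_s^t=(1-\tau_z^t./\tau_p^t)./\tau_p^t$
4. $\tau_r^t=1./(S^T\tau_s^t)$, $\quad r^t=\hat x^t+\tau_r^t.A^Ts^t$
5. $\hat x^{t+1}=(1-\theta_x)\hat x^t+\theta_x\mathbb E(x|r^t,\tau_r^t)$, $\quad\tau_x^{t+1}=\mathrm{var}(x|r^t,\tau_r^t)$

In the Gaussian case the variance subsystem is

$$1./\tau_s^t=\sigma_v^2+S\tau_x^t,\qquad 1./\tau_x^{t+1}=1./\sigma_x^2+S^T\tau_s^t. \tag{1}$$

It converges to a unique positive fixed point [6, Theorem 1], [1, Section 5]. Variances without a superscript denote fixed-point values. Define

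$$W=D(\tau_s)^{1/2}A\,D(\tau_x)^{1/2},\qquad d_x=\tau_x./\tau_r,\qquad d_s=\tau_s.\tau_p. \tag{2}$$

Then $d_x$ and $d_s$ list the squared column and row norms of $W$. By (1),

$$d_x=1-\tau_x./\sigma_x^2,\qquad d_s=1-\sigma_v^2.\tau_s, \tag{3}$$

so their entries lie in $(0,1)$. Let $\kappa<1$ be the largest of these entries. It does not depend on the signs, and it is the larger of the two contraction constants in [1, (38)].

Let $x^*$ be the Linear Minimum Mean Squared Error (LMMSE) estimate. Put

$$s^*=(D(\sigma_v^2)+AD(\sigma_x^2)A^T)^{-1}y,$$

so that $x^*=\sigma_x^2.A^Ts^*$ and $y-Ax^*=\sigma_v^2.s^*$. The pair $(x^*,s^*)$ is the only possible limit of the means. We say that Gaussian GAMP *converges* if $(\hat x^t,s^t)\to(x^*,s^*)$ for every $y$, $\hat x^0$ and $\tau_x^0>0$.

For a general model, call a fixed point of Algorithm 1 *regular* if $0<\tau_x<\tau_r$ and $0<\tau_z<\tau_p$. The entries of $d_x$ and $d_s$ in (2) then lie in $(0,1)$ again. If all $f_{x_i}$ and $f_{z_k}$ have positive continuous second derivatives, every fixed point is regular, by the Brascamp–Lieb variance inequality [18].

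## 3. CONVERGENCE OF THE MEAN SUBSYSTEM

Introduce

$$P=I-\theta_x(I-D(d_x)),\qquad Q=I-\theta_s(I-D(d_s)),\qquad C=\sqrt{\theta_x\theta_s}\,W,$$

$$H_\lambda=\begin{bmatrix}\lambda I+P&-\sqrt\lambda\,C^T\\-\sqrt\lambda\,C&\lambda I+Q\end{bmatrix}. \tag{4}$$

Note that $0\prec P,Q\prec I$.

**Theorem 1.**

*(a) Gaussian GAMP converges if and only if $H_1\succ0$.*

*(b) If $P,Q\preceq\lambda I$ and $H_\lambda\succ0$ for some $\lambda\in(0,1)$, then Gaussian GAMP converges and $\limsup_t\|\hat x^t-x^*\|^{1/t}\le\lambda$.*

*(c) At a regular fixed point of a general model, freeze $\tau_p$ and $\tau_r$. The Jacobian of the mean updates has spectral radius below one if and only if $H_1\succ0$.*

Without damping, a Schur complement turns (a) into

$$A^TD(\sigma_v^2+2\tau_p)^{-1}A\ \prec\ D(1./\sigma_x^2+2./\tau_r).$$

*Proof.* In the Gaussian case,

$$(\hat z^t-p^t)./\tau_p^t=\tau_s^t.(y-p^t),\qquad \mathbb E(x|r^t,\tau_r^t)=\tau_x^{t+1}.r^t./\tau_r^t .$$

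Substitution shows that $(x^*,s^*)$ is fixed by these updates at every iteration, whatever the current variances. Define the errors

$$\xi^t=(\hat x^t-x^*)./\sqrt{\theta_x\tau_x},\qquad\eta^t=(s^t-s^*)./\sqrt{\theta_s\tau_s},\qquad e^t=(\xi^t,\eta^{t-1}).$$

They obey $e^{t+1}=T_te^t$, and $T_t\to T$ because (1) converges. The limit $T$ is the map

$$\eta^t=Q\eta^{t-1}-C\xi^t,\qquad \xi^{t+1}=P\xi^t+C^T\eta^t. \tag{5}$$

Let $\rho(T)$ be its spectral radius. Using a norm in which $T$ has norm close to $\rho(T)$, we get $\limsup\|e^t\|^{1/t}\le\rho(T)$. Conversely, if $\tau_x^0=\tau_x$ then $T_t=T$, and $e^0$ ranges over $\mathbb R^n$ as $y$ and $\hat x^0$ vary. So Gaussian GAMP converges exactly when $\rho(T)<1$.

In a general model, $\partial\,\mathbb E(x|r,\tau_r)/\partial r=D(d_x)$ and $\partial[(\hat z-p)./\tau_p]/\partial p=-D(\tau_s)$. The linearized updates are therefore (5) again. For (a) and (c), it remains to show that $\rho(T)<1$ if and only if $H_1\succ0$.

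We use the classical energy argument for leapfrog schemes. Write

$$2(\xi^{t+1}-P\xi^t)=(I+P)(\xi^{t+1}-\xi^t)+(I-P)(\xi^{t+1}+\xi^t),$$

and take the inner product with $\xi^{t+1}+\xi^t$. Do the same for $\eta$, and add. With $E(e)=e^TH_1e$, the recursion (5) gives

$$E(e)-E(Te)=(e+Te)^T\begin{bmatrix}I-P&0\\0&I-Q\end{bmatrix}(e+Te). \tag{6}$$

The right side is nonnegative and vanishes only if $Te=-e$. By (5), $Te=-e$ implies $H_1e=0$.

If $H_1\succ0$, then $E(Te)<E(e)$ for all $e\ne0$, so $\rho(T)<1$. If $\rho(T)<1$, then $Te\neq-e$ for $e\ne0$, and summing (6) along the orbit of $e$ gives $E(e)>0$.

For (b), the sequences $\lambda^{-t}\xi^t$ and $\lambda^{-t-1/2}\eta^t$ satisfy (5) with $P/\lambda$, $Q/\lambda$ and $C/\sqrt\lambda$. Their energy matrix is $H_\lambda/\lambda\succ0$, and (6) shows that their energy does not increase. They are thus bounded, which gives $\rho(T)\le\lambda$. ∎

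## 4. PROPOSED SIGNS FOR KNOWN VARIANCES

**Theorem 2.** *For every $S$, $\sigma_x^2$ and $\sigma_v^2$, there is a signing of $S$ for which undamped Gaussian GAMP converges, with*

$$\limsup_t\|\hat x^t-x^*\|^{1/t}\le\kappa .$$

*Given the magnitudes of $W$, which the fixed point of (1) determines, the signing is found in $O(n^{5.5})$ arithmetic operations. If all entries of $d_x$ and $d_s$ are equal, no signing has $\rho(T)<\kappa$.*

The key fact is that the diagonal terms of (4), which come from the Onsager correction, are the squared row and column norms of $W$. This is enough to offset the off-diagonal terms for a suitable signing.

**Lemma 1.** *Let $b_{ij}=b_{ji}\ge0$ be edge weights of a bipartite graph on $n$ vertices, with $\omega_i=\sum_jb_{ij}^2\le1$. In $O(n^{5.5})$ arithmetic operations, Algorithm 2 returns a symmetric matrix $B$ with $B_{ij}=\pm b_{ij}$ and*

$$I+D(\omega)+B\succeq I/(2n).$$

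The existence of such signs, without the margin, is within reach of the method of [9] and the formula [12, Theorem 1.1]. We claim no priority for efficient signing [10], [11], and include a short proof because we need arbitrary weights. Determinant potentials are used for signings in [10]. Our sign update is an exchange step as in D-optimal design [15], and our diagonal update resembles adaptive TAP [16].

**Algorithm 2** Sign selection

**Initialize:** $\delta=1/(16n)$, $B_{ij}=b_{ij}$, $h_i=1+\sum_jb_{ij}$.

Maintain $G=D(h)+B$, $R=G^{-1}$ and $\phi_{ij}=-B_{ij}R_{ij}$. Apply any available step until none is left:

1. If $R_{ii}>1+2\delta$, increase $h_i$ by $\delta$.
2. If $R_{ii}<1-2\delta$, decrease $h_i$ by $\delta$.
3. If $i\ne j$ and $\phi_{ij}>b_{ij}^2R_{ii}R_{jj}+\delta/n$, reverse the sign of $B_{ij}=B_{ji}$.

Initially $G\succeq I$, by diagonal dominance. We show that each step keeps $G\succ0$ and increases

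$$\Psi=\ln\det G-\sum_ih_i$$

by at least $\delta^2/2$.

### 4.1. Update of $h$

Changing $h_i$ by $\pm\delta$ multiplies $\det G$ by $1\pm\delta R_{ii}$. In steps 1 and 2 this factor is at least $1\pm\delta+2\delta^2>0$. The change has rank one, so $G$ stays positive definite. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, the gain in $\Psi$ is at least

$$2\delta^2-\delta^2(1+2\delta)^2\ge\delta^2/2 .$$

### 4.2. Update of the signs

Reversing $B_{ij}$ is a change of rank two. By the matrix determinant lemma, it multiplies $\det G$ by

$$(1+2\phi_{ij})^2-4b_{ij}^2R_{ii}R_{jj}\ \ge\ 1+4\delta/n .$$

The added matrix has only one negative eigenvalue, so the new $G$ has at least $n-1$ positive eigenvalues. Its determinant is positive, hence $G\succ0$. The gain in $\Psi$ is at least $2\delta/n\ge\delta^2/2$.

### 4.3. Termination

Hadamard's inequality gives $\Psi\le\sum_i(\ln h_i-h_i)\le-n$. Initially $\Psi\ge-n-\sum_{i,j}b_{ij}\ge-n-n^{3/2}$. There are therefore $O(n^{3.5})$ steps, and each updates $R$ in $O(n^2)$ operations.

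At termination, the identity $(GR)_{ii}=1$ gives

$$h_iR_{ii}=1+\sum_j\phi_{ij}\le1+\delta+(1+2\delta)\,\omega_iR_{ii}.$$

Since $R_{ii}\ge1-2\delta$ and $\omega_i\le1$, we get $h_i\le1+\omega_i+6\delta$. Moreover $G\succeq I/\mathrm{tr}R\succeq(1-2\delta)I/n$. As $n\ge2$,

$$I+D(\omega)+B\ \succeq\ G-6\delta I\ \succeq\ I/(2n).$$

This proves Lemma 1. ∎

*Proof of Theorem 2.* Apply Lemma 1 to the weights $|W_{ki}|/\sqrt\kappa$, for which $\omega=(d_x,d_s)/\kappa$. Give $A$ the signs opposite to those of $B$. This leaves the fixed point of (1) unchanged, and

$$H_\kappa/\kappa=I+D(\omega)+B\succ0 .$$

Theorem 1(b) now applies. For the last claim, (5) writes $T$ as a product of two block triangular matrices. Hence $\det T=\det P\det Q=\kappa^n$ for every signing, and $\rho(T)\ge\kappa$. ∎

## 5. SIGNS FOR ALL VARIANCES

The signs in Theorem 2 depend on the variances. To remove this dependence, define

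$$\Lambda(A)=\sup\|D(\alpha)A\,D(\beta)\|^2, \tag{7}$$

where the supremum is over positive vectors $\alpha,\beta$ for which every row and column of $D(\alpha)AD(\beta)$ has norm at most one. These rows and columns have $\ell_1$ norm at most $\sqrt\Delta$, so $\Lambda(A)\le\Delta$. Equality holds for the all-ones $\Delta\times\Delta$ matrix. The quantity $\Lambda(A)$ determines the required damping up to a factor of four.

**Proposition 1.** *If $\theta_x\theta_s\Lambda(A)\le1$, then $H_1\succ0$ for all Gaussian variances and at every regular fixed point of every model. If $\theta_x\theta_s\Lambda(A)>4$, then Gaussian GAMP fails to converge for some $\sigma_x^2$ and $\sigma_v^2$.*

*Proof.* The matrix $W$ is admissible in (7). In the first case $\|C\|\le1$ and $P,Q\succ0$, so $H_1\succ0$. This is essentially the sufficient condition of [6, Theorem 3].

In the second case, choose $\alpha,\beta$ with all row and column norms strictly below one and $\theta_x\theta_s\|D(\alpha)AD(\beta)\|^2>4$. Put $\tau_s=\alpha.\alpha$ and $\tau_x=\beta.\beta$, and let (3) define $\sigma_x^2$ and $\sigma_v^2$. These variances are positive, and $(\tau_x,\tau_s)$ is the fixed point of (1). Now $\|C\|>2$ while $I+P,\,I+Q\prec2I$, so $H_1$ is not positive definite. ∎

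**Theorem 3.** *Let $S$ be arbitrary and put $c_0=2^{13}$.*

*(a) Some signing of $S$ has $\Lambda(A)\le c_0\ln(2\Delta)$.*

*(b) Independent uniform signs give $\Lambda(A)\le c_0\ln(2n)$ with probability at least $1-n^{-4}$.*

*(c) Every $\Delta\times\Delta$ matrix with entries $\pm1$ has $\Lambda(A)\ge\lfloor\tfrac12\log_2\Delta\rfloor$.*

Combining this with Proposition 1 and Theorem 1 gives the following.

**Corollary 1.** *Take the signing in (a) and $\theta_x\theta_s\le1/(c_0\ln(2\Delta))$. Then GAMP converges for all Gaussian variances. In every model and for every $y$, every regular fixed point is locally exponentially stable when the variances are frozen. With probability at least $1-n^{-4}$, the same holds for random signs with $n$ in place of $\Delta$. For a $\Delta\times\Delta$ matrix with entries $\pm1$, convergence for all Gaussian variances requires $\theta_x\theta_s\lfloor\frac12\log_2\Delta\rfloor\le4$.*

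The fixed point of a non-Gaussian model depends on the signs and on $y$. Corollary 1 covers it because (7) is uniform over all rescalings.

To prove Theorem 3, we use a statistic that does not see rescalings. For a matrix $F$ and a vector $g$, put

$$\zeta_k(g)=\frac{\sum_jF_{kj}g_j}{\big(\sum_jF_{kj}^2g_j^2\big)^{1/2}},\qquad \Phi(F)=\sup_g\sum_k\zeta_k(g)^2,$$

with $0/0=0$. Positive row scalings cancel in $\zeta_k$, and column scalings are absorbed by $g$. For a vertex set $U$, let $A_U$ be the submatrix formed by the rows and columns in $U$. We shall find signs such that

$$\Phi(A_U)\le L|U|\quad\text{and}\quad\Phi(A_U^T)\le L|U|\qquad\text{for all }U, \tag{8}$$

where $L=128\ln(2\nu)$, with $\nu=\Delta$ for (a) and $\nu=n$ for (b).

### 5.1. One submatrix

Let the signs be independent and uniform. Let $U$ be connected in the support graph, with $q=|U|\ge2$, and let $F$ be $A_U$ or $A_U^T$. We claim that

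$$\Pr\{\Phi(F)>Lq\}\le(2\nu)^{-3q}. \tag{9}$$

Each $\zeta_k^2$ is lower semicontinuous, so it suffices to consider vectors $g$ without zero entries. The *type* of such a $g$ consists of the signs of its entries and the truth values of

$$|F_{kj}g_j|\ \ge\ \frac{\ell}{\Delta}\,|F_{kj'}g_{j'}|, \tag{10}$$

for every row $k$, all $j\ne j'$ in the support of that row, and $\ell=1,\dots,\Delta$. Types do not depend on the signs of $F$.

In the variables $\ln|g_j|$, the conditions (10) define at most $q\Delta^3$ half-spaces in dimension at most $q$. By the standard bound on the number of cells of a hyperplane arrangement, they produce at most

$$\sum_{i\le q}\binom{q\Delta^3}{i}\le(e\Delta^3)^q$$

patterns. Including the signs of $g$, there are at most $(2e\Delta^3)^q$ types. This count holds however widely the magnitudes in $F$ are spread.

Let $g$ and $g'$ have the same type, and fix a row $k$. By (10) with $\ell=\Delta$, one index $j^*$ maximizes both $|F_{kj}g_j|$ and $|F_{kj}g'_j|$. Put $c_j=F_{kj}g_j/|F_{kj^*}g_{j^*}|$, and define $c'$ in the same way from $g'$. Equality of types gives $|c_j-c'_j|\le1/\Delta$ on the support of the row. Hence $\|c-c'\|_1\le1\le\|c\|$, and

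$$\Big|\sum_jc_j\Big|\le|\zeta_k(g')|\,\|c'\|+1\le\big(2|\zeta_k(g')|+1\big)\|c\| .$$

It follows that

$$\zeta_k(g)^2\le5\,\zeta_k(g')^2+5. \tag{11}$$

Fix one representative $g'$ of each type. For a fixed $g'$, the $\zeta_k(g')$ are independent normalized sums of random signs, so $\mathbb E\,e^{\zeta_k(g')^2/4}\le\sqrt2$. Markov's inequality gives

$$\Pr\Big\{\sum_k\zeta_k(g')^2>24q\ln(2\nu)\Big\}\le2^{q/2}(2\nu)^{-6q}.$$

Since $2\sqrt2\,e<8$ and $\Delta\le\nu$, the union of these events over all types has probability at most $(2\nu)^{-3q}$. Outside this union, (11) gives $\Phi(F)\le5q(24\ln(2\nu)+1)\le Lq$. This proves (9).

### 5.2. All submatrices

The quantity $\Phi$ is additive over connected components, and isolated vertices contribute zero. So it suffices to obtain (8) for connected $U$ with $|U|\ge2$. Let $\mathcal E_U$ be the event that (8) fails at such a $U$. By (9),

$$\Pr(\mathcal E_U)\le2(2\nu)^{-3|U|}.$$

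For $\nu=n$, a union bound gives a failure probability of at most $\sum_{q\ge2}2n^q(2n)^{-3q}\le n^{-4}$.

For $\nu=\Delta$, we apply the Lovász Local Lemma to connected sets, following [8]. The event $\mathcal E_U$ is independent of the family of all $\mathcal E_{U'}$ with $U'\cap U=\emptyset$. By the lemma [17], all these events can be avoided if there are numbers $a_U\in(0,1)$ with

$$\Pr(\mathcal E_U)\le a_U\prod_{U'\cap U\ne\emptyset}(1-a_{U'}). \tag{12}$$

Take $a_U=(2\Delta)^{-2|U|}$. A connected set of size $q$ containing a vertex $u$ is the vertex set of a walk of length $2(q-1)$ from $u$. There are at most $\Delta^{2q}$ such sets, so

$$\sum_{U'\ni u}a_{U'}\le\sum_{q\ge2}4^{-q}=1/12 .$$

The product in (12) is thus at least $(11/12)^{|U|}$. On the other hand,

$$\Pr(\mathcal E_U)/a_U\le2^{1-|U|}\le(11/12)^{|U|}.$$

Hence (12) holds, and some signing satisfies (8).

### 5.3. From submatrices to the spectral norm

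Assume (8), and let $X=D(\alpha)AD(\beta)$ be admissible in (7). By scale invariance, $X$ satisfies (8) too. Take unit vectors $g_s\in\mathbb R^M$ and $g_x\in\mathbb R^N$, and view them together as one vector $g$ on the vertices. Write $X_{uu'}$ for the entry on the edge $\{u,u'\}$, and put

$$\mu_u=|g_u|\Big(\sum_{u'}X_{uu'}^2g_{u'}^2\Big)^{1/2}.$$

Weights of this form appear in [14]. By Cauchy–Schwarz and the bound on the column norms, the $\mu_u$ sum to at most one over the row vertices. The same holds over the column vertices, so $\sum_u\mu_u\le2$.

Number the vertices so that $\mu_1\ge\mu_2\ge\cdots$, and let $V_\ell$ consist of the first $\min(2^\ell,n)$ of them. For $2^\ell<n$, call the vertices of $V_{\ell+1}\setminus V_\ell$ *new*. The edges inside $V_{\ell+1}$ but not inside $V_\ell$ form two submatrices:

- the new rows against the columns in $V_{\ell+1}$;
- the new columns against the rows in $V_\ell$.

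Each submatrix has at most $2^{\ell+1}$ vertices. If there are $n_1$ new rows, (8) bounds the contribution of the first submatrix to $g_s^TXg_x$ by

$$\sum_{k\text{ new}}\mu_k|\zeta_k|\ \le\ \mu_{2^\ell}\sqrt{n_1}\,\sqrt{L\,2^{\ell+1}} .$$

The transposed form of (8) gives the same bound for the second submatrix, with the number $n_2$ of new columns. Since $n_1+n_2\le2^\ell$, the two together contribute at most $2\sqrt L\;2^\ell\mu_{2^\ell}$.

By monotonicity, $\sum_\ell2^\ell\mu_{2^\ell}\le2\sum_u\mu_u\le4$. Thus $g_s^TXg_x\le8\sqrt L$, and

$$\Lambda(A)\le64L=c_0\ln(2\nu).$$

This proves (a) and (b).

### 5.4. The lower bound

Let $F$ be a nonzero submatrix of $A$ whose squared row and column norms are at most $\gamma$. Letting $\alpha$ and $\beta$ tend to zero outside $F$ shows that

$$\Lambda(A)\ge\|F\|^2/\gamma. \tag{13}$$

For (c), put $m=\lfloor\frac12\log_2\Delta\rfloor$. We may assume $m\ge1$. Select any $m$ rows. On these rows the columns show at most $2^m$ sign patterns, so at least $\Delta/2^m\ge m$ columns agree. They give an $m\times m$ submatrix of rank one, with $\|F\|^2=m^2$ and $\gamma=m$. By (13), $\Lambda(A)\ge m$. ∎

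## 6. EXAMPLES

**Regular profiles.** Let $S$ be square with all row and column sums equal to $\varrho$, and take an i.i.d. Gaussian prior and white noise. All entries of $d_x$ and $d_s$ then equal $\kappa$, where

$$\kappa/(1-\kappa)^2=\varrho\,\sigma_x^2/\sigma_v^2=\mathrm{SNR},\qquad W=\sqrt{\kappa/\varrho}\,A .$$

The rate in Theorem 2 is therefore optimal here, and it behaves as $1-\mathrm{SNR}^{-1/2}$ at high SNR. By Theorem 1, undamped GAMP converges at every SNR exactly when $\|A\|\le2\sqrt\varrho$, in agreement with [6, Theorem 2]. For a $0/1$ profile with $\varrho\ge2$, the Ramanujan signings of [9], which have norm at most $2\sqrt{\varrho-1}$, already meet this condition.

**Random signs do not replace Theorem 2.** Let $S$ be block diagonal with $q$ all-ones blocks of size $5\times5$, and take $\mathrm{SNR}=2$, so that $\kappa=1/2$. A block of rank one gives $\|W\|\ge\sqrt{5/2}>1+\kappa$, and undamped GAMP fails to converge. Each block has rank one with probability $2^{-16}$. So at most a fraction $(1-2^{-16})^q$ of the signings give convergence.

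**Matrices with independent entries.** Conditioning on the magnitudes extends Theorem 3(b) to every matrix with independent symmetric entries. No assumption on moments, sparsity or the variance profile is needed.

For an $N\times N$ matrix with i.i.d. entries from a fixed nonzero symmetric law, this bound has the right order. Choose $a>0$ with $\pi_0=\Pr\{a\le A_{11}\le2a\}>0$, and put $m=\lfloor\ln N/(2\ln(1/\pi_0))\rfloor$. The number of columns whose first $m$ entries all lie in $[a,2a]$ is binomial with mean at least $\sqrt N$. It exceeds $m$ with probability tending to one, and (13) then gives $\Lambda(A)\ge m/4$. So the largest product $\theta_x\theta_s$ that is safe for all Gaussian variances has order exactly $1/\ln N$, even for i.i.d. Gaussian $A$. This does not conflict with state evolution, because the offending prior and noise variances depend on $A$.

## 7. CONCLUDING REMARKS

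No pattern of magnitudes forces Gaussian GAMP to diverge. Signs adapted to the variances remove the need for damping. Signs chosen in advance reduce the worst-case requirement on $\theta_x\theta_s$ from order $1/\Delta$ to order $1/\ln\Delta$, which cannot be improved in general.

Outside the Gaussian case, our statements are local and keep the variances frozen. Theorem 3(a) is an existence result, and $c_0$ is too large to serve as a tuning rule. It remains open whether, for an arbitrary $S$ and fixed variance profiles, one signing can make undamped GAMP converge at every SNR.
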